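# A Direct Proof of Generalization for Weakly Supervised Structured Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak supervision (WS) trains a model on pseudolabels inferred from noisy votes. For labels in a finite metric space, Vishwakarma, Roberts and Sala bound the risk of a kernel predictor trained this way. Their proof compares three predictors through nine lemmas and then imports the generalization bound for clean labels. Is that comparison necessary? We show that it is not. The predictor is a plug-in rule for a single ridge regression, and one identity splits its error into regularization, noise and parameter error. This gives a stronger bound, without the normalization and strong convexity assumptions. The only probabilistic tool is Hoeffding's inequality in Hilbert space, and the clean-label rate is proved along the way. The original statement follows in a few lines from a bound on its convexity constant.

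## 1 Introduction

Weak supervision replaces hand labeling with the votes of cheap, unreliable sources [RSW+16]. Shin et al. [SLV+22] extended it to labels in metric spaces. Vishwakarma, Roberts and Sala [VRS22] then asked how well the downstream model generalizes. Their central answer, for finite metric spaces, is Theorem 2 of that paper, which we restate as Theorem 1.

The only proof we know is the original one [VRS22, Lemmas 3–11]. It introduces a predictor trained on clean labels and another trained with the true noise model. It shows that the three score functions are close, and uses a convexity assumption to conclude that their minimizers are close. Finally, it appeals to the clean-label bound of Ciliberto, Rosasco and Rudi [CRR16]. We ask: **can the risk be bounded directly, with no auxiliary predictors?** It can, because the predictor's score is linear in the pseudolabels.

The ingredients have clear precedents.

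- Correcting a loss by the inverse noise matrix comes from [NDRT13, vRW18].
- Reading the kernel predictor as a plug-in rule, and the resulting comparison inequality, come from [CRR16].
- The closest work on noisy labels is [ZLA21, ZA24]. It controls the regret of noise-corrected plug-in rules by the error of a class-probability estimate, and [ZA24] gives such bounds for estimated noise matrices.
- Analyzing ridge regression through Hilbert space concentration is classical [CD07, SZ07]. An elementary analysis in expectation appears in [MR22].

WS adds one difficulty. The pseudolabels are generated from parameters fitted to the same sample, so they are not independent. Our decomposition handles this without splitting the sample.

**Contributions:**

- A short, complete proof of a stronger form of the generalization theorem, valid for any parameter estimator (Theorem 2).
- A proof of the original statement under its own assumptions (Theorem 1). It also shows that, as normalized, that statement is no better than the trivial bound, which is why we prove the stronger form.
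- A likelihood ratio bound that removes a factor exponential in the number of sources.

The manifold results of [VRS22] are separate, and we do not reprove them. Appendix C comments on them.

## 2 Background and Problem Setup

We work in the setting of [VRS22]. Unmarked norms are Euclidean for vectors and spectral for matrices. Probability vectors are rows.

### 2.1 Structured Prediction

Let $(\mathcal Y,d)$ be a finite metric space with at least two points. As in the proofs of [VRS22], distances are at most $1$. Let $(X,Y)\sim\rho$ on $\mathcal X\times\mathcal Y$. The prior $w$ of $Y$ has support $\mathcal Y_s$, of size $k$. The risk is
$$R(f)=\mathbb E\,d^2(f(X),Y),$$
and $f^*$ minimizes it over the family $\mathcal F$ of measurable maps $\mathcal X\to\mathcal Y$.

Fix a positive definite kernel $K$ with reproducing kernel Hilbert space $\mathcal H$, and fix $\nu>0$. Given a sample $(x_i,y_i)_{i\le n}$, put $\mathbf K=(K(x_i,x_j))_{ij}$ and $\mathbf K_x=(K(x,x_i))_i$. The clean-label predictor $\hat f(x)$ minimizes over $y\in\mathcal Y$ the score
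$$F(x,y)=\frac1n\sum_{i=1}^n\alpha_i(x)\,d^2(y,y_i),\qquad \alpha(x)=(\mathbf K+\nu\mathbf I)^{-1}\mathbf K_x. \tag{1}$$

We write $\eta(x)\in\mathbb R^k$ for the law of $Y$ given $X=x$. For a vector-valued function $g$, we set $\|g\|_\rho^2=\int\|g(x)\|^2\,d\rho$.

### 2.2 Weak Supervision

The labels $y_i$ are hidden. For each $x_i$ we see a tuple of votes $\Lambda_i\in\mathcal Y^m$. The triples $(x_i,y_i,\Lambda_i)$ are i.i.d., and given $(X,Y)=(x,y)$ the votes $\Lambda=(\lambda_1,\dots,\lambda_m)$ have law
$$\mathbf A(y,\Lambda)=\frac1{Z_\theta(y)}\exp\Big(-\sum_{a=1}^m\theta_a d^2(\lambda_a,y)-\sum_{(a,b)\in E}\theta_{a,b}\,d^2(\lambda_a,\lambda_b)\Big). \tag{2}$$
Here $E$ lists the correlated pairs. The posterior on $\mathcal Y_s$ is
$$\mathbf B(\Lambda,y)=\frac{w_y\mathbf A(y,\Lambda)}{\sum_z w_z\mathbf A(z,\Lambda)}. \tag{3}$$
Both $\mathbf A$ and $\mathbf B$ are row-stochastic matrices.

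Let $\hat\theta$ be any estimate computed from the observed sample, such as the tensor estimate of [VRS22, Algorithm 1]. Define $\hat{\mathbf A}$ and $\hat{\mathbf B}$ by (2) and (3) with $\hat\theta$ in place of $\theta$. Set
$$\varepsilon=\|\hat\theta-\theta\|_1 .$$

## 3 Generalization Error in Finite Metric Spaces

### 3.1 Prediction with Pseudolabels

Given the sample and $\hat\theta$, the pseudolabels $\tilde z_i\sim\hat{\mathbf B}(\Lambda_i,\cdot)$ are drawn independently. The true and estimated $k\times k$ noise matrices are
$$\mathbf P=\mathbf A\mathbf B,\qquad \mathbf Q=\hat{\mathbf A}\hat{\mathbf B}.$$

Let $e_z$ be the indicator row vector of $z\in\mathcal Y_s$, and let $\mathbf d_y$ be the column vector $(d^2(y,z))_{z\in\mathcal Y_s}$. The predictor of [VRS22] replaces $d^2(y,y_i)$ in (1) by $e_{\tilde z_i}\mathbf Q^{-1}\mathbf d_y$. Equivalently,
$$\hat f_q(x)\in\arg\min_{y\in\mathcal Y}\ \hat\eta(x)\,\mathbf d_y,\qquad \hat\eta(x)=\sum_{i=1}^n\alpha_i(x)\,e_{\tilde z_i}\mathbf Q^{-1}. \tag{4}$$
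Ties are broken in a fixed order. If $\mathbf Q$ is singular, $\hat f_q$ may be any member of $\mathcal F$.

### 3.2 Bounding the Generalization Error

The first three assumptions below are Assumptions 4–6 of [VRS22].

**Assumption 1** (Invertible noise). $\sigma:=\sigma_{\min}(\mathbf P)>0$, and the condition number $\kappa(\mathbf P)$ is sufficiently small.

**Assumption 2** (Bounded weights). $|\alpha(x)|\le1$ for every $x$.

**Assumption 3** (Proxy strong convexity). For some $\beta>0$, every $x\in\mathcal X$ and $f\in\mathcal F$ satisfy
$$F(x,f(x))\ge F(x,\hat f(x))+\beta\,d^2(f(x),\hat f(x)).$$

Let $\bar\varepsilon=\tilde{\mathcal O}(\epsilon(d^+)+\epsilon(d^-))$ denote the recovery rate that [VRS22] gives for its estimator. We use only that $\bar\varepsilon\ge0$.

**Theorem 1** ([VRS22, Theorem 2]). *Suppose Assumptions 1–3 hold. Put $c_1=1+\sqrt k/\sigma$ and $\epsilon_2=k^{5/2}\,\bar\varepsilon\,(1+\kappa(\mathbf P)/\sigma)$. With high probability,*
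$$R(\hat f_q)\le R(f^*)+\mathcal O(n^{-1/4})+\tilde{\mathcal O}\Big(\frac{c_1}{\beta}n^{-1/2}\Big)+\tilde{\mathcal O}\Big(\frac{3\epsilon_2}{\beta}n^{-1/2}\Big). \tag{5}$$

In [VRS22], the term $\mathcal O(n^{-1/4})$ is imported from [CRR16, Theorem 5]. Since we prove this rate ourselves, we make the hypotheses of that theorem explicit.

**Assumption 4** (Conditions for the clean-label rate). The kernel is measurable, $\mathcal H$ is separable, and $K(x,x)\le M^2$ for some $M\ge1$. Moreover $\nu=\sqrt n$ and $\eta\in\mathcal H^k$.

**Theorem 2** (Direct bound). *Suppose $\sigma>0$ and Assumption 4 holds. Put $c=\sqrt k/\sigma$. For every $n\ge1$ and $\tau\ge2$, with probability at least $1-6e^{-\tau^2/2}$,*
$$R(\hat f_q)\le R(f^*)+M\tau\Big(\sqrt k\,\|\eta\|_{\mathcal H}\,n^{-1/4}+6c\,\|\alpha\|_\rho+20c\,\varepsilon\Big). \tag{6}$$
*In addition, $\|\alpha\|_\rho\le Mn^{-1/4}$ always.*

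**Implications and Tradeoffs:** The terms of (6) play the same roles as those of (5). The first is present with clean labels, the second is the cost of label noise, and the third is the cost of estimating $\theta$. In particular, any estimator with $\varepsilon=\mathcal O(n^{-1/4})$ preserves the clean-label rate.

Lemma 1 shows that Assumption 3 forces $\beta\le4n^{-1/2}$. We also have $c\le c_1$, and $c\varepsilon\le\epsilon_2$ whenever $\varepsilon\le\bar\varepsilon$. In that case each term of (6) is at most the matching term of (5), up to constants and the confidence factor $\tau$.

The same lemma shows that the term $c_1n^{-1/2}/\beta$ is never below $1/4$. This is due to the factor $1/n$ in (1): ridge weights already perform the averaging. One might instead intend Assumption 2 to bound $n\alpha_i$, and Assumption 3 to apply to $nF$. Then $\|\alpha\|_\rho=\mathcal O(n^{-1/2})$, and (6) gives the noise term $\tilde{\mathcal O}(c_1n^{-1/2})$. The parameter error remains an additive cost, which is how [VRS22] interprets its result. Appendix C shows that this cost cannot in general be multiplied by $n^{-1/2}$.

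## 4 Conclusion

In a finite metric space, prediction from pseudolabels is ridge regression followed by a linear decision rule. Treating it that way removes the auxiliary predictors, the convexity argument, the expansion of a perturbed inverse and the appeal to a clean-label theorem. It also gives a stronger bound, in which the estimator of the label model enters only through its error.

# Appendix

Appendix A collects notation. Appendix B contains the complete proofs of both theorems. Appendix C gives two examples, which the proofs do not use.

## A Glossary

| Symbol | Meaning |
|---|---|
| $n,\ m,\ k$ | numbers of points, sources, and labels with positive prior |
| $\eta,\ \hat\eta$ | conditional law of $Y$ and its estimate (4) |
| $\mathbf A,\ \mathbf B$ | likelihood and posterior matrices (hats indicate $\hat\theta$) |
| $\mathbf P,\ \mathbf Q$ | noise matrices $\mathbf A\mathbf B$ and $\hat{\mathbf A}\hat{\mathbf B}$ |
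| $\sigma,\ c$ | $\sigma_{\min}(\mathbf P)$ and $\sqrt k/\sigma$ |
| $\varepsilon$ | $\ell_1$ error of $\hat\theta$ |
| $\phi(x)$ | feature vector $K(x,\cdot)\in\mathcal H$ |

## B Proofs for Generalization Error

We begin with the size of the weights, which already settles Theorem 1.

**Lemma 1.** *For any kernel and any $\nu>0$, we have $\|\alpha(x)\|^2\le K(x,x)/\nu$. Under Assumption 3, $\beta\le4n^{-1/2}$.*

*Proof.* The vector $\alpha(x)$ solves the normal equations for minimizing
$$\Big\|\phi(x)-\sum_i t_i\phi(x_i)\Big\|_{\mathcal H}^2+\nu\|t\|^2\qquad\text{over }t\in\mathbb R^n.$$
Comparing with $t=0$ gives the first claim. At $x=x_1$, comparing with $t=(1,0,\dots,0)$ gives $\|\alpha(x_1)\|\le1$.

Let $D>0$ be the diameter of $\mathcal Y$. By the triangle inequality, some $y$ has $d(y,\hat f(x_1))\ge D/2$. Assumption 3 with $f\equiv y$ gives
$$\frac{\beta D^2}4\le F(x_1,y)-F(x_1,\hat f(x_1))\le\frac{D^2}n\|\alpha(x_1)\|_1\le\frac{D^2}{\sqrt n}.\qquad\square$$

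**Proof of Theorem 1.** Risks lie in $[0,1]$ and $c_1\ge1$. By Lemma 1,
$$R(\hat f_q)-R(f^*)\le1\le\frac{4c_1}{\beta}n^{-1/2}.$$
The remaining terms of (5) are nonnegative. $\square$

For Theorem 2 we need two more lemmas and the following standard inequality.

**Hoeffding's inequality in Hilbert space** ([Pin94, Theorem 3.5]). *Let $V_1,\dots,V_n$ be independent mean-zero vectors in a separable Hilbert space, with $\|V_i\|\le r_i$ for constants $r_i$. For $\tau>0$, with probability at least $1-2e^{-\tau^2/2}$,*
$$\Big\|\sum_iV_i\Big\|\le\tau\Big(\sum_ir_i^2\Big)^{1/2}.$$

The next lemma controls the effect of using $\hat\theta$. We compare probabilities by their ratios, as in the analysis of the exponential mechanism [MT07]. Ratio bounds survive summation over votes, so the factor $k^m$ of [VRS22, Lemma 11] does not arise.

**Lemma 2.** *Every row of $\hat{\mathbf B}-\mathbf B$ has norm at most $4\varepsilon$. Every row of $\mathbf Q-\mathbf P$ has norm at most $6\varepsilon$.*

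*Proof.* Squared distances lie in $[0,1]$. So replacing $\theta$ by $\hat\theta$ changes the exponent in (2) by an amount that stays in one interval of length $\varepsilon$ as $\Lambda$ varies. After normalizing, $e^{-\varepsilon}\mathbf A\le\hat{\mathbf A}\le e^{\varepsilon}\mathbf A$ entrywise. Then (3) gives $\hat{\mathbf B}\ge e^{-2\varepsilon}\mathbf B$, and multiplying gives $\mathbf Q\ge e^{-3\varepsilon}\mathbf P$.

Finally, probability vectors with $q\ge e^{-s}p$ satisfy
$$\|p-q\|\le\|p-q\|_1=2\sum_j(p_j-q_j)_+\le2(1-e^{-s})\le2s.\qquad\square$$

For responses $v=(v_1,\dots,v_n)$ with $v_i\in\mathbb R^k$, write $Lv=\sum_i\alpha_i(\cdot)v_i$ for the ridge regression fit. The following bound is uniform in $v$, so the responses may depend on the sample in any way.

**Lemma 3.** *Suppose Assumption 4 holds and $\tau\ge2$. With probability at least $1-2e^{-\tau^2/2}$, every $v$ satisfies*
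$$\|Lv-\eta\|_\rho\le M\tau\Big(\max_i\|v_i-\eta(x_i)\|+\|\eta\|_{\mathcal H}\,n^{-1/4}\Big).$$

*Proof.* The tensors $\phi(x_i)\otimes\phi(x_i)\in\mathcal H\otimes\mathcal H$ have norm at most $M^2$. By Hoeffding's inequality, with the stated probability their average is within $2M^2\tau/\sqrt n$ of its mean. For $h\in\mathcal H$ we have $h(x)^2=\langle h\otimes h,\phi(x)\otimes\phi(x)\rangle$. Summing over coordinates, every $g\in\mathcal H^k$ therefore satisfies
$$\|g\|_\rho^2\le\frac1n\sum_i\|g(x_i)\|^2+\frac{2M^2\tau}{\sqrt n}\|g\|_{\mathcal H}^2\le\frac{M^2\tau^2}{n}N(g),$$
where $N(g)=\sum_i\|g(x_i)\|^2+\nu\|g\|_{\mathcal H}^2$.

The fit $Lv$ minimizes the ridge objective $J(g)=\sum_i\|g(x_i)-v_i\|^2+\nu\|g\|_{\mathcal H}^2$, whose quadratic part is $N$. Hence
$$N(\eta-Lv)=J(\eta)-J(Lv)\le J(\eta)\le n\max_i\|v_i-\eta(x_i)\|^2+\sqrt n\,\|\eta\|_{\mathcal H}^2.$$
Combine the two displays and take square roots. $\square$

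**Proof of Theorem 2.** The bound on $\|\alpha\|_\rho$ follows from Lemma 1.

*Step 1: Split the pseudolabels.* Abbreviate $\eta_i=\eta(x_i)$, $B_i=\mathbf B(\Lambda_i,\cdot)$ and $\hat B_i=\hat{\mathbf B}(\Lambda_i,\cdot)$. Then
$$e_{\tilde z_i}=\eta_i\mathbf Q+\underbrace{(e_{\tilde z_i}-\hat B_i)}_{u_i}+\underbrace{(B_i-\eta_i\mathbf P)}_{u_i'}+\underbrace{(\hat B_i-B_i)+\eta_i(\mathbf P-\mathbf Q)}_{b_i}. \tag{7}$$
By Lemma 2, $\|b_i\|\le10\varepsilon$ for every outcome.

Given the inputs, the votes and $\hat\theta$, the $u_i$ are independent with mean zero. Given only the inputs, the $u_i'$ are independent with mean zero: they do not involve $\hat\theta$, and $\mathbb E[B_i\mid x_i]=\eta_i\mathbf A\mathbf B=\eta_i\mathbf P$.

Each $u_i$ and $u_i'$ is a difference of probability vectors, so it has norm at most $\sqrt2$. Apply Hoeffding's inequality conditionally, in $L^2(\rho;\mathbb R^k)$, to the vectors $\alpha_i(\cdot)u_i$ and to the vectors $\alpha_i(\cdot)u_i'$. In both cases take $r_i=\sqrt2\|\alpha_i\|_\rho$. With probability at least $1-4e^{-\tau^2/2}$,
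$$\|Lu\|_\rho+\|Lu'\|_\rho\le2\sqrt2\,\tau\|\alpha\|_\rho\le3\tau\|\alpha\|_\rho. \tag{8}$$
From now on, fix an outcome for which (8) and the conclusion of Lemma 3 both hold. These outcomes have probability at least $1-6e^{-\tau^2/2}$.

*Step 2: Bound the regression error.* If $c\varepsilon>1/12$, the error term in (6) exceeds $1$ and there is nothing to prove. Otherwise Lemma 2 gives $\|\mathbf P-\mathbf Q\|\le6\sqrt k\,\varepsilon\le\sigma/2$. So $\mathbf Q$ is invertible and $\|\mathbf Q^{-1}\|\le2/\sigma$.

Put $v_i=\eta_i+b_i\mathbf Q^{-1}$. Substituting (7) into (4) gives
$$\hat\eta-\eta=(Lv-\eta)+(Lu+Lu')\mathbf Q^{-1}. \tag{9}$$
By Lemma 3 and (8),
$$\|\hat\eta-\eta\|_\rho\le M\tau\Big(\frac{20\varepsilon}{\sigma}+\|\eta\|_{\mathcal H}\,n^{-1/4}\Big)+\frac{6\tau}{\sigma}\|\alpha\|_\rho. \tag{10}$$

*Step 3: Pass to the risk.* Let $\Delta(x)=\mathbf d_{\hat f_q(x)}-\mathbf d_{f^*(x)}$. Its entries lie in $[-1,1]$, and $\hat\eta(x)\Delta(x)\le0$ by (4). By Cauchy–Schwarz,
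$$R(\hat f_q)-R(f^*)=\int\eta\,\Delta\,d\rho\le\int(\eta-\hat\eta)\,\Delta\,d\rho\le\sqrt k\,\|\hat\eta-\eta\|_\rho .$$
Inserting (10) and using $M\ge1$ proves (6). $\square$

*Remark.* Assumption 4 is the hypothesis of [CRR16] for the one-hot embedding of labels. For any other embedding allowed there, the hypothesis still implies $\eta(\cdot)\mathbf d_y\in\mathcal H$ for every $y$, and this suffices. Let $\Pi$ be the orthogonal projection onto the span of the $\mathbf d_y$. Multiply (9) on the right by $\Pi$, apply Lemma 3 to $\eta\Pi\in\mathcal H^k$, and use $\Delta=\Pi\Delta$. This gives (6) with $\|\eta\Pi\|_{\mathcal H}$ in place of $\|\eta\|_{\mathcal H}$.

## C Additional Details

**Parameter error does not average out.** Lemma 7 of [VRS22] treats the pseudolabels as draws from $\mathbf Q$. For a fixed $\hat\theta$, their actual transition matrix is $\mathbf A\hat{\mathbf B}$, because the votes are generated with $\theta$. The following example shows that the difference matters.

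Let $\mathcal Y=\{0,\frac12,1\}\subset\mathbb R$, $\mathcal Y_s=\{0,1\}$ and $m=1$, and fix $\hat\theta>\theta>0$. Let $X$ be uniform on $\{-1,1\}$, with $\Pr(Y=1\mid x)=\frac12+px$. Take $K(x,x')=\mathbf 1[x=x']$ and $\nu=\sqrt n$. By the law of large numbers, $\hat\eta\to\eta\mathbf A\hat{\mathbf B}\mathbf Q^{-1}$.

Both $\mathbf A\hat{\mathbf B}$ and $\mathbf Q$ fix $(1,1)^\top$. On $(-1,1)^\top$ their eigenvalues are $\tanh(\hat\theta/2)\gamma(\theta)$ and $\tanh(\hat\theta/2)\gamma(\hat\theta)$, where
$$\gamma(\theta)=\frac{1-e^{-\theta}}{1+e^{-\theta/4}+e^{-\theta}}$$
has positive derivative. So the estimated probability of the label $1$ tends to $\frac12+rpx$, with $r=\gamma(\theta)/\gamma(\hat\theta)\in(0,1)$.

Choose $p=1/(2+2r)$, so that $rp<\frac14<p<\frac12$. The optimal rule predicts an endpoint, while $\hat f_q$ eventually predicts $\frac12$. The excess risk tends to
$$p-\frac14=\frac{1-r}{4(1+r)}>0,$$
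which is of order $\varepsilon$ for fixed $\theta$ and small $\varepsilon$. Yet for large $n$ the weights $n\alpha_i$ are bounded, and $nF$ satisfies Assumption 3 with a constant $\beta$. Thus, under the rescaled reading, a bound on $\varepsilon$ alone cannot give a third term that vanishes with $n$.

**The manifold case.** Theorem 4 of [VRS22] asserts that, on a manifold, the clean and weakly supervised predictors are at mean squared distance $\mathcal O(1/n)$. That statement needs a further hypothesis.

Take the hyperbolic plane, a constant kernel, and conditionally independent sources with a common $\theta$. The kernel symmetry assumption of [VRS22] is immediate. Its hugging assumption holds with $k_{\min}=1$, because
$$d(z,\lambda)\ge\|\log_yz-\log_y\lambda\|, \tag{11}$$
with strict inequality unless the three points lie on a geodesic.

After normalization, both objectives are averages of squared distances. They are uniformly strongly convex along geodesics, and they converge locally uniformly by the law of large numbers. So the two predictors converge almost surely to the Fréchet means of $Y$ and of a vote $\lambda$. The theorem would force these means to agree.

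By isotropy, $\mathbb E[d^2(z,\lambda)\mid Y=y]=G(d(z,y))$ for a differentiable function $G$. Let $Y$ take two values at distance $s+t$, with probabilities proportional to $t$ and $s$. Its mean lies between them, at distance $s$ from the first. If this point is also the mean of $\lambda$, then $tG'(s)=sG'(t)$.

Were this true for all $s,t>0$, we would have $G(s)=G(0)+Cs^2$. The triangle inequality gives $C\le1$ on letting $s\to\infty$. Strictness in (11), together with $\mathbb E[\log_y\lambda\mid Y=y]=0$, gives $C>1$. Hence the two means differ for some two-point law of $Y$.
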